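# A Power Saving for Sparse Representation of Rational Systems in Pairs of Orthonormal Rational Function Bases

Claude

*Autonomous unpublished manuscript*

**Abstract:** An orthonormal rational function (ORF) basis with poles in a fixed compact subset of the unit disk needs at least a constant times $N$ terms to approximate a first-order system with pole radius $1-1/N$. We prove that two such bases together do better by a power of $N$, provided that their group delays differ in proportion to the index. For each $A>0$ there is $c>0$ such that, for large $N$, every system of unit $H_2$ norm, order at most $N^c$ and pole radius at most $1-1/N$ is within $N^{-A}$ in $H_\infty$ of a combination of $N^{1-c}$ functions from the pair. The FIR basis and any Laguerre basis with nonzero pole form such a pair. As a consequence, any method that reconstructs all $s$-term combinations in such a pair from frequency samples with polynomially small worst-case errors needs at least $s^{1+c'}$ samples, with $c'>0$. For periodic pole sequences, both conclusions hold exactly when the two pole distributions differ. The exponents obtained are small, and the best ones are not determined.

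**Key words:** sparse approximation; orthonormal rational bases; lightly damped systems; sample complexity; class field towers.

## 1 Introduction

A signal may have a short expansion in the union of two orthonormal bases although it has none in either basis. Donoho and Huo [1] and Elad and Bruckstein [2] showed that such an expansion is unique, and is found by $l_1$ minimization, when its length is below a constant times $1/\mu$. Here $\mu$ is the mutual coherence of the bases.

In a single bounded orthonormal system, an $s$-term expansion can be recovered stably from $s$ random samples, up to logarithmic factors [3], [4]. For redundant dictionaries, the bounds of [5] contain an additional factor that depends on the dictionary.

For linear systems the standard bases are rational. They include the FIR, Laguerre and Kautz bases and the generalized orthogonal basis functions [6]. They are efficient when their poles are close to those of the system. An unknown pole near the unit circle makes the expansion long.

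Xiong, Chai and Zhang [7], [8] asked whether the union of two ORF bases gives much shorter representations of transfer functions, and whether it permits reconstruction from fewer frequency samples. Their theorems take sparsity as a hypothesis. Their uniqueness condition requires $s<1/\mu$, and the recovery proof in [7] requires $\mu\sqrt s$ to be small. For a fixed pair, $\mu$ is a positive constant. These results therefore concern a bounded number of terms, and they leave open whether a pair helps for systems whose poles are unrelated to those of the bases.

This paper studies both questions as the number of terms grows. Its contributions are:

- For every pair with poles in a compact subset of the disk and separated group delays, all low-order systems of pole radius at most $1-1/N$ have accurate approximations with $N^{1-c}$ terms. The bases are fixed in advance, and the resonance frequencies are arbitrary.
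- For the same pairs, stable reconstruction of all $s$-term combinations requires $s^{1+c}$ frequency samples, even with adaptive sampling and unlimited computation. The nearly linear rate for one basis thus fails for the FIR–Laguerre pair.
- For periodic pole sequences, the pairs for which these two phenomena occur are characterized completely.

Two ideas in the proof come from other subjects. Lemma 3 is a variant of the interpolation arguments used by Alman and Williams [9] and by Dvir and Liu [10] to prove that Walsh–Hadamard and Fourier matrices are not rigid. Those works save a power on high powers of a fixed finite group. On cyclic groups, the exact decompositions of [10] save less than a power. We move the power saving to the real line by means of number fields of growing degree, bounded root discriminant and a fixed split prime. This use of class field towers follows OpenAI's counterexample to the unit distance conjecture, as presented in [11]. The point sets involved are Meyer's model sets [12].

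Section 2 states the approximation theorems, and Section 3 the bounds on measurements. Section 4 proves the main theorem, and Section 5 concludes. The remaining proofs are in Appendices A–C.

## 2 Sparse representation of transfer functions in pairs of ORF bases

We write $z$ for the unit delay, so that $H_2$ is the Hardy space of the disk. Functions on the circle are also regarded as functions of $x$, where $z=e^{ix}$. Their norms refer to $dx/2\pi$.

Fix $0<\rho<1$, and put
$$K=\frac{1+\rho}{1-\rho},\qquad \kappa_w(z)=\frac{\sqrt{1-|w|^2}}{1-\bar wz}.$$
A sequence of poles $(a_k)_{k\ge0}$ with $|a_k|\le\rho$ defines the Takenaka–Malmquist basis $\Phi$ of $H_2$:
$$\phi_k=\kappa_{a_k}B_k,\qquad B_k(z)=\prod_{j<k}\frac{z-a_j}{1-\bar a_jz}.\tag{2.1}$$
It is orthonormal [6], and $|\phi_k|^2\le K$ on the closed disk. Let $\Psi=\{\psi_l\}$ be defined in the same way by poles $b_l$ with $|b_l|\le\rho$. **These bounds on the poles of both bases are assumed throughout.**

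Write $B_k(e^{ix})=e^{i\alpha_k(x)}$, with $\alpha_0=0$. The group delay is
$$\alpha_k'(x)=\sum_{j<k}|\kappa_{a_j}(e^{ix})|^2 .$$
Hence, for $k'>k$ and $j\ge1$,
$$K^{-1}(k'-k)\le\alpha_{k'}'-\alpha_k'\le K(k'-k),\qquad |\alpha_{k'}^{(j)}-\alpha_k^{(j)}|\le C_j(k'-k).\tag{2.2}$$
The corresponding phases for $\Psi$ are denoted by $\beta_l$.

**Definition 1.** The pair $(\Phi,\Psi)$ is *separated* if
$$\liminf_{k\to\infty}k^{-1}\|\alpha_k'-\beta_k'\|_\infty>0 .$$

For example, the FIR basis ($a_k=0$) and a Laguerre basis ($b_l=b\ne0$) are separated.

A *representation in the pair* is a finite sum
$$F=\sum_k\theta_k^\phi\phi_k+\sum_l\theta_l^\psi\psi_l.\tag{2.3}$$
Its coefficient vector is $\theta$, its number of terms is $\|\theta\|_0$, and its *degree* is the largest index used. We begin with the limitations on such representations.

**Theorem 1.** *Let $N>1$ and $|w|=1-1/N$, and let $F$ in (2.3) satisfy $\|\kappa_w-F\|_2\le1/2$.*

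1. *If $F$ uses only one basis, then $\|\theta\|_0\ge3N/(8K)$.*
2. *In every case, $\|\theta\|_1\ge\sqrt{N/(8K)}$.*
3. *Fix $A>0$ and $0<\varepsilon<1/2$. If $N$ is large, $F$ has degree at most $N^{1+\varepsilon}$ and $\|\theta\|_1\le N^A$, then $\|\theta\|_0\ge N^{1/2-\varepsilon}$.*

**Proof:** See Appendix A.

The first $n$ functions of $\Phi$ and of $\Psi$ lie in the span of the first $2n$ functions of the basis obtained by interlacing the two pole sequences. By part 1, truncating both expansions therefore still requires order $N$ terms. Our main result is that a suitable selection of terms does better.

**Theorem 2 (Power saving).** *Let $(\Phi,\Psi)$ be separated, and let $A>0$ and $0<\varepsilon<1/2$. There are $c>0$ and $N_0$, depending only on the pair, $A$ and $\varepsilon$, with the following property. Let $N\ge N_0$, and let*
$$H(z)=\frac{Q(z)}{\prod_{j=1}^d(1-\bar w_jz)},\qquad \deg Q<d\le N^c,\quad |w_j|\le1-\frac1N,\quad \|H\|_2=1,$$
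*where $Q$ is a polynomial. Then there is a representation (2.3) of degree at most $N^{1+\varepsilon}$ such that*
$$\|\theta\|_0\le N^{1-c},\qquad \|\theta\|_1\le N^{1/2+\varepsilon},\qquad \|H-F\|_\infty\le N^{-A}.$$

**Remark 1.** The poles $w_j$ may be repeated or clustered, and no condition is imposed on the coherence. By Theorem 1, the exponent $1/2$ in the bound for $\|\theta\|_1$ is optimal. Under the stated bounds on degree and coefficients, the exponent for the number of terms cannot be below $1/2-\varepsilon$.

**Remark 2.** If the nonreal poles of a basis occur in consecutive conjugate pairs, its real form differs from (2.1) by unitary blocks of size two. Theorem 2 therefore also holds for such real bases, after decreasing $c$. For real $H$, replacing $F$ by $\frac12\big(F(z)+\overline{F(\bar z)}\big)$ makes the coefficients real.

## 3 The number of measurements needed for stable reconstruction

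Let $\Sigma_s$ be the set of functions (2.3) with $\|\theta\|_0\le s$, $\|\theta\|_1\le s$ and degree at most $s^2$.

**Definition 2.** Fix $A>0$. A *stable method with $m$ measurements* chooses at most $m$ points of the unit circle, possibly at random and adaptively. It receives the values of an unknown $F\in\Sigma_s$ at these points, with errors of modulus at most $s^{-A}$. For every $F\in\Sigma_s$ and all such errors, it must return $\hat F$ with $\|\hat F-F\|_2\le1/3$ with probability at least $2/3$.

**Theorem 3.** *For every separated pair and every $A>0$ there is $c>0$ such that, for all large $s$, every stable method has $m\ge s^{1+c}$.*

**Proof:** See Appendix A.

The theorem concerns recovery of the transfer function itself, so the obstruction is not an ambiguity in the coefficients. It arises because $s$ terms from the pair can form a peak of width $s^{-1-c}$.

The FIR, Laguerre, Kautz and generalized orthogonal bases all have periodic poles. For these there is a complete dichotomy.

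**Theorem 4.** *Suppose that both pole sequences have period $T$.*

1. *If the multisets $\{a_0,\dots,a_{T-1}\}$ and $\{b_0,\dots,b_{T-1}\}$ differ, the pair is separated, so Theorems 2 and 3 apply.*
2. *If they agree, every $F$ in Theorem 1 has $\|\theta\|_0\ge3N/(8KT)$, and for large $s$ there is a stable method with $O(s\log^4s)$ measurements.*

**Proof:** See Appendix A.

## 4 Proof of Theorem 2

We say that a smooth periodic function $g$ has *type* $(\Gamma,L)$, where $L\ge1$, if
$$\|g^{(j)}\|_\infty\le C_j\Gamma L^j\qquad\text{for all }j\ge0 .$$
Constants may depend on the bases and on fixed parameters such as $A$ and $\varepsilon$. They never depend on $N$, on $H$, on the basis indices or on the point of the circle under consideration. Let $\Pi$ be the orthogonal projection of $L_2$ onto $H_2$.

**Lemma 1.** *If $g$ has type $(\Gamma,L)$ and $k\ne k'$, then for every $j$,*
$$\Big|\int g\,e^{i(\alpha_k-\alpha_{k'})}dx\Big|+|\langle e^{i\alpha_k}g,\phi_{k'}\rangle|\le C_j\Gamma\Big(\frac L{|k-k'|}\Big)^j .$$
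*The same holds for $\Psi$.*

*Proof.* By (2.2), the function $(\alpha_k'-\alpha_{k'}')/(k-k')$ is at least $1/K$ and has bounded derivatives. Integrate by parts $j$ times. For the second term, note that $g\,\overline{\kappa_{a_{k'}}}$ also has type $(\Gamma,L)$. ∎

Fix a point $x_0$. Let $l(k)$ be the least index with $\beta'_{l(k)}(x_0)\ge\alpha'_k(x_0)$, and put
$$\Theta_k=\beta_{l(k)}-\alpha_k .$$
By (2.2),
$$|\Theta_k'(x_0)|\le K,\qquad l(k)\le Ck,\qquad |l(k)-l(k')|\le C|k-k'|.\tag{4.1}$$

**Lemma 2.** *For a separated pair there is an integer $J\ge2$, independent of $x_0$, such that the numbers*
$$\ell_k=\max_{2\le j\le J}\Big|\frac{\Theta_k^{(j)}(x_0)}{2\pi\,j!}\Big|^{1/j}$$
*satisfy, for all large $k$ and $k'$,*
$$C^{-1}k^{1/J}\le\ell_k\le Ck^{1/2},\qquad |\ell_k-\ell_{k'}|\le C|k-k'|^{1/2}.$$

*Proof.* The two upper bounds follow from (2.2) and (4.1).

Suppose that the lower bound fails for every $J$. Then there are indices $k\to\infty$ and points $x_0=x_0(k)$ at which $f_k=\Theta_k'/k$ and each of its derivatives tend to zero. The $f_k$ are periodic, holomorphic and uniformly bounded in a fixed strip about the real axis. Pass to a subsequence along which the points and the functions converge. The limit vanishes to infinite order at a point, so $f_k\to0$ uniformly on $\mathbb R$.

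The mean of $f_k$ is $(l(k)-k)/k$, so $l(k)-k=o(k)$. By (2.2), $\|\beta_k'-\alpha_k'\|_\infty=o(k)$ along the subsequence. This contradicts separation. ∎

At scale $1/\ell_k$, the two phases thus differ essentially by a polynomial of bounded degree. The next theorem splits a point mass into two parts. The first has a sparse spectrum, and so does the second once that polynomial phase is removed. Write $\mathbf e(t)=e^{2\pi it}$.

**Theorem 5.** *Let $J\ge2$ and $r\ge1$ be integers. There are $c_0\in(0,1)$ and $M_0$ with the following property. Let $M\ge M_0$, let $X\subset\mathbb R$ be finite, and let $P(t)=\sum_{j=2}^J\lambda_jt^j$ be real with $\max_j|\lambda_j|=1$. Then there are finitely supported complex measures $\nu_1,\nu_2$ on $[-M,M]$, each of total variation at most $M$, such that*
$$\delta_0=\nu_1+\mathbf e(P)\,\nu_2,\tag{4.2}$$
*and all but at most $M^{-c_0}|X|$ of the points $\xi\in X$ satisfy*
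$$\Big|\int t^je^{-i\xi t}\,d\nu_a(t)\Big|\le M^{-r}\qquad(a=1,2,\quad 0\le j<r).\tag{4.3}$$

This gives a saving in a single frequency band. Put $L_k=\lceil\ell_k^{3/2}\rceil$.

**Theorem 6.** *Let the pair be separated, and let $A'>0$ and $0<\gamma\le1/(10J)$. There is $\eta\in(0,1/60)$ such that the following holds for all large $k$. If $g$ has type $(1,L_k)$ and is supported within $3/L_k$ of $x_0$, then there is a representation (2.3) of degree at most $Ck$ with*
$$\|\theta\|_0\le L_k\ell_k^{-\eta},\qquad\|\theta\|_1\le\ell_k^{\gamma},\qquad\|\Pi(e^{i\alpha_k}g)-F\|_2\le\ell_k^{-A'}.$$

Theorems 5 and 6 are proved in Appendices B and C.

**Proof of Theorem 2.** Take $A'=2J(A+4)$ and $\gamma=\min\{\varepsilon/2,1/(10J)\}$. Let $\eta$ be given by Theorem 6, and put
$$\sigma=\min\{\eta/(10J),\ \varepsilon/20\},\qquad c=\sigma/2 .$$
Call a quantity *negligible* if it is $O(N^{-B})$ for every $B$.

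*Step 1: localization near the poles.* Put $t(x)=\min_j|1-\bar w_je^{ix}|$, so that $1/N\le t(x)\le2$. Expand $H$ in the $d$ orthonormal functions (2.1) with poles $w_j$. The coefficients have modulus at most one.

On the disk $|z-e^{ix}|\le t(x)/(2d)$ we have $|1-\bar w_jz|\ge t(x)/2$. Each Blaschke factor there differs from its value at $e^{ix}$ by
$$\frac{(1-|w_j|^2)\,|z-e^{ix}|}{|1-\bar w_jz|\,|1-\bar w_je^{ix}|}\le\frac2d .$$
Hence $|H|\le2e^2dN$ on that disk. Cauchy's estimate gives
$$|\partial_x^jH|\le C_jN^2\,(d/t(x))^j.\tag{4.4}$$

Take a smooth nonnegative partition of unity of type $(1,N^{1-3\sigma})$, supported on arcs of length $N^{-1+3\sigma}$ with bounded overlap. Call an arc *singular* if $t(x)\le N^{-1+3\sigma}$ somewhere on it. There are at most $Cd$ singular arcs.

Let $H_0$ be the sum of the pieces of $H$ on the other arcs. By (4.4) it has type $(N^2,N^{1-2\sigma})$. By Lemma 1, truncating the $\Phi$-expansion of $\Pi H_0$ at index $k_0=\lceil N^{1-\sigma}\rceil$ causes a negligible error. Since $\|H_0\|_2\le1$, the retained coefficients have $l_1$ norm at most $N^{1/2}$.

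Now let $h$ be the piece of $H$ on a singular arc, and let $x_0$ be the center of that arc. Then
$$h\text{ has type }(N^2,N^{1+\sigma}),\qquad \|h\|_1\le N^{-1/2+3\sigma/2}.\tag{4.5}$$
Since $H=\Pi H$, it remains to approximate each $\Pi h$.

*Step 2: decomposition into bands.* Let $\omega$ be smooth and supported in $(-1,1)$, with $0\le\omega\le1$ and $\omega=1$ near zero. Reading $x-y$ in $[-\pi,\pi]$, define
$$E_kh(x)=\int\frac{1-\omega(L_k(x-y))\,e^{i\alpha_k(x)-i\alpha_k(y)}}{1-e^{i(x-y)}}\,h(y)\frac{dy}{2\pi}.$$
Without the factor $\omega$, this is the Christoffel–Darboux formula [6] for the projection $\Pi_k$ onto the span of $\phi_0,\dots,\phi_{k-1}$. Therefore
$$E_kh=\Pi_kh+e^{i\alpha_k}\big(W_k*(e^{-i\alpha_k}h)\big),\qquad W_k(x)=\frac{1-\omega(L_kx)}{1-e^{ix}}.\tag{4.6}$$
The function $W_k$ has type $(L_k,L_k)$, and $\|W_k\|_1\le C\log L_k$.

Put $k_{i+1}=k_i+L_{k_i}$, and stop at the first index $I$ with $k_I\ge N^{1+2\sigma}$. By Lemma 2, for large $N$,
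$$N^{1/(2J)}\le\ell_{k_i}\le L_{k_i}\le N^{4/5},\qquad \tfrac12\le \frac{L_{k_{i+1}}}{L_{k_i}}\le2,\qquad\sum_{i<I}L_{k_i}\le2N^{1+2\sigma}.\tag{4.7}$$

At the upper end, Lemma 1 and (4.5) show that $\|\Pi h-\Pi_{k_I}h\|_2$ is negligible. The last term of (4.6) is also negligible for $k=k_I$. Indeed, Lemma 1 applies to $y\mapsto W_{k_I}(x-y)h(y)$, which has type $(N^3,N^{1+\sigma})$. Up to a negligible error, then,
$$\Pi h=\Pi E_{k_0}h+\sum_{i<I}\Pi(E_{k_{i+1}}h-E_{k_i}h).$$

At the lower end, (4.6) and Lemma 1 allow us to truncate the $\Phi$-expansion of $\Pi E_{k_0}h$ at index $2k_0$ with negligible error. Each retained coefficient is at most $C\|h\|_1\log N$ in modulus.

For an intermediate band write $k=k_i$, $k'=k_{i+1}$, $L=L_k$ and $\Delta=\alpha_{k'}-\alpha_k$. Then $E_{k'}h-E_kh=e^{i\alpha_k}g$, where
$$g(x)=\int\frac{\omega(L(x-y))-\omega(L_{k'}(x-y))\,e^{i\Delta(x)-i\Delta(y)}}{1-e^{i(x-y)}}\,e^{-i\alpha_k(y)}h(y)\frac{dy}{2\pi}.$$
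The numerator vanishes at $x=y$ and for $|x-y|\ge2/L$. By (2.2), its $j$th derivative in $x$ is $O(L^j)$. The $j$th derivative of the quotient is thus $O(L^{j+1})$. Hence $g$ has type $(L\|h\|_1,L)$, and it is supported within $3/L$ of $x_0$. We apply Theorem 6 to $g/(L\|h\|_1)$.

*Step 3: summation.* Add these approximations over all bands and singular arcs, together with that of $\Pi H_0$. The resulting $F$ has degree at most $CN^{1+2\sigma}\le N^{1+\varepsilon}$. The truncated expansions all use indices in $[0,2k_0]$. By (4.5) and (4.7), for large $N$,
$$\begin{aligned}
\|\theta\|_0&\le2k_0+1+CdN^{1+2\sigma-\eta/(2J)}\le N^{1-c},\\
\|\theta\|_1&\le N^{1/2}+CdN^{1+2\sigma}N^{-1/2+3\sigma/2}N^{\gamma}\le N^{1/2+\varepsilon},\\
\|H-F\|_2&\le CdN^{1+2\sigma}N^{-A-4}\le N^{-A-1}.
\end{aligned}$$

Finally, form a finite orthonormal system (2.1) from the poles $w_j$ and all $a_k,b_k$ with $k\le N^{1+\varepsilon}$. Its span contains $H-F$. On the circle, the sum of the squared moduli of its members is at most
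$$2dN+2K(N^{1+\varepsilon}+1)\le N^2 .$$
By Cauchy–Schwarz, $\|H-F\|_\infty\le N\|H-F\|_2\le N^{-A}$. ∎

## 5 Conclusion

A separated pair of ORF bases, with poles in a compact subset of the disk, approximates every low-order system of pole radius $1-1/N$ to polynomial accuracy with $N^{1-c}$ terms. One such basis needs order $N$ terms already for a first-order system. The same construction shows that stable reconstruction of sparse sums in the pair needs a superlinear number of frequency samples.

The results are asymptotic, and the constant $c$ produced by the proof is very small. No practical algorithm is claimed. It remains open to find the best exponent between the bounds of Theorems 1 and 2, and to decide whether $c$ can be chosen independently of $A$.

## Appendix A: Proofs of Theorems 1, 3 and 4

**Proof of Theorem 1.** Every function $f$ of either basis satisfies
$$|\langle f,\kappa_w\rangle|^2=(1-|w|^2)|f(w)|^2\le2K/N .$$
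In part 1, the projection of $\kappa_w$ onto the functions used has squared norm at least $3/4$, which gives the bound. Part 2 follows from $|\langle F,\kappa_w\rangle|\ge1/2$.

For part 3, rotate so that $w>0$. Put $L=N^{(1+\varepsilon)/2}$ and $\omega_L(x)=\omega(Lx)$. For $k\le L^2$, let $n_k$ be an integer nearest to $\alpha_k'(0)$. By (2.2), the function $e^{-in_kx}\omega_L\phi_k$ has type $(1,L)$. The Fourier coefficients of $\omega_L\phi_k$ at distance more than $LN^{\varepsilon/4}$ from $n_k$ therefore have $l_2$ norm $O(N^{-A-1})$. The same holds for $\Psi$.

Thus $\omega_LF$ is within $o(1)$ in $L_2$ of a trigonometric polynomial with at most $3\|\theta\|_0LN^{\varepsilon/4}$ terms. Also $\|(1-\omega_L)\kappa_w\|_2^2\le CL/N$, so
$$\|\kappa_w-\omega_LF\|_2\le1/2+o(1).$$
Each Fourier coefficient of $\kappa_w$ has squared modulus at most $2/N$. Hence $6\|\theta\|_0LN^{\varepsilon/4}/N\ge3/4-o(1)$, which proves part 3. ∎

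**Proof of Theorem 3.** Apply Theorem 2 with $A+1$ and $\varepsilon=1/4$. Call its exponent $c_1$, and decrease it so that $c_1\le1/4$. Put
$$N=s^{1/(1-c_1)},\qquad c=c_1/2,\qquad n=\lceil3s^{1+c}\rceil .$$
Divide the circle into $n$ equal disjoint arcs $I_j$ with centers $x_j$. Put $w_j=(1-1/N)e^{ix_j}$, and let $H_j$ be $(1-\bar w_jz)^{-d}$ normalized in $H_2$.

We have $|1-\bar w_je^{ix}|\le2/N$ for $|x-x_j|\le1/N$, while $|1-\bar w_je^{ix}|\ge2/n$ off $I_j$. Therefore
$$|H_j|\le\sqrt{\pi N}\,(n/N)^d\quad\text{off }I_j .$$
Since $n/N\le4s^{-c}$, a large fixed $d$ makes this at most $s^{-A}/2$ for large $s$. Since $s\le N\le s^{4/3}$, Theorem 2 gives $F_j\in\Sigma_s$ with $\|F_j\|_2>2/3$ and $|F_j|\le s^{-A}$ off $I_j$.

Run a stable method on zero data. Some arc $I_j$ is sampled with probability at most $m/n$. With probability at least $2/3-m/n$, the method avoids $I_j$ and returns $\hat F$ with $\|\hat F\|_2\le1/3$. On this event it behaves identically for the system $F_j$ with errors $-F_j$ off $I_j$, and for that system it fails. Hence $2/3-m/n\le1/3$, and $m\ge n/3\ge s^{1+c}$. ∎

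**Proof of Theorem 4.** By periodicity, $(\alpha_k'-\beta_k')/k\to(\alpha_T'-\beta_T')/T$ uniformly. The Fourier coefficients of $\alpha_T'$ give the power sums of $a_0,\dots,a_{T-1}$, and these determine the multiset. This proves part 1.

If the multisets agree, the two Blaschke products agree at every multiple of $T$. Corresponding blocks of $T$ basis functions then span the same space. An $s$-term sum in the pair is thus a sum of at most $Ts$ terms of $\Phi$, and the lower bound follows from Theorem 1.

For the stable method we use the following standard result [4, Chapter 12]. Consider $n$ orthonormal functions bounded by $\sqrt K$, and take $CKs\log^4n$ independent samples from the orthogonality measure. With probability tending to one as $n\to\infty$, $l_1$ minimization recovers every $s$-term combination with $L_2$ error at most a constant times the bound on the measurement errors. Apply this to $\Phi$ with $n=s^2+T$ and sparsity $Ts$. ∎

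## Appendix B: Proof of Theorem 5

We first split a point mass on a high power of a finite group. A number field then carries the splitting to the real line.

**Lemma 3.** *Let $u$ be a unimodular function on $\mathbb Z/q$ with $u(0)=1$, and suppose that $u$ is not a character. There is $C$ such that, for every $n$, there are functions $U_1,U_2$ on $(\mathbb Z/q)^n$ with $|U_a|\le C^n$ and*
$$1_{\{0\}}=U_1+u^{\otimes n}U_2 .$$
*Their Fourier transforms are supported in a set $S$ with $|S|/q^n\le q\,e^{-n/(2q^2)}$.*

*Proof.* Let $S$ consist of the characters $(\chi_1,\dots,\chi_n)$ in which some character of $\mathbb Z/q$ occurs at most $n/(2q)$ times. Hoeffding's inequality gives the bound on $|S|$.

List the functions $\chi$ and $u\chi$, where $\chi$ runs over the characters of $\mathbb Z/q$, as $f_1,\dots,f_{2q}$. They are distinct, and each equals one at zero. Choose a function $h$ for which the numbers $\sum_xh(x)\overline{f_j(x)}$ are distinct and nonzero. Then $h_t=1_{\{0\}}+th$ is orthogonal to $f_j$ at a value $t=t_j$, and the $t_j$ are distinct and nonzero.

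Put $b=\lfloor n/(2q)\rfloor+1$. The vector-valued rational function
$$\frac{h_t^{\otimes n}}{t\prod_j(1-t/t_j)^b}$$
is $O(|t|^{-2})$ at infinity. Its residue at zero, which is $1_{\{0\}}$, is therefore minus the sum of its residues at the $t_j$. Integration over fixed small circles bounds these residues by $C^n$.

The residue at $t_j$ is a linear combination of tensor products with at most $n/(2q)$ factors $h$ and all other factors $h_{t_j}$. If $f_j=\chi$, such a product is orthogonal to every character in which $\chi$ occurs more than $n/(2q)$ times. Its Fourier support thus lies in $S$. If $f_j=u\chi$, the same holds after division by $u^{\otimes n}$. Grouping the two kinds of residues proves the lemma. ∎

The next lemma is a known consequence of the Golod–Shafarevich theorem [13].

**Lemma 4.** *There are a prime $p$ and a constant $D\ge1$ such that, for every power of two $n$, there is a totally real number field of degree $n$ and discriminant at most $D^n$ in which $p$ splits completely.*

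Indeed, [11, Section 2.1] gives an infinite totally real Galois pro-2 extension of $\mathbb Q$ with bounded root discriminant and a completely split prime. See also [14, Theorem 2.8]. An infinite pro-2 group has open subgroups of every 2-power index, which gives all the stated degrees.

For such a field, let $\mathcal O$ be its ring of integers. Let $\Lambda\subset\mathbb R^n$ be the image of $\mathcal O$ under the $n$ real embeddings. The dual lattice $\Lambda^*$ is the image of the inverse different. Taking norms gives
$$\prod_i|v_i|\ge1\quad(0\ne v\in\Lambda),\qquad \prod_i|\zeta_i|\ge D^{-n}\quad(0\ne\zeta\in\Lambda^*).\tag{B.1}$$
The following argument is of the kind used in Frolov's cubature method [15].

**Lemma 5.** *Every closed axis-parallel box of volume at least $(128D)^n$ meets $\Lambda$.*

*Proof.* Map the box onto $[-1,1]^n$ by a translation and a diagonal matrix. Nonzero vectors of the new dual lattice satisfy $\prod|\zeta_i|\ge64^n$. In particular, each unit cube contains at most one dual vector.

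The Fourier transform of $\prod(1-|x_i|)_+$ equals one at zero and is bounded by $\prod\min(1,|\zeta_i|^{-2})$. Its sum over the nonzero dual vectors is at most
$$8^{-n}\sum_{\zeta}\prod_i\min(1,|\zeta_i|^{-3/2})\le8^{-n}\Big(2+2\sum_{j\ge1}j^{-3/2}\Big)^n<1 .$$
By Poisson summation, the sum of $\prod(1-|x_i|)_+$ over the image of $\Lambda$ is positive. ∎

**Proof of Theorem 5.** Put $q=p^2$ and $\delta=1/(8q^2)$. Let $R$ be a large integer depending only on $J$ and $r$. Below, $C$ and $c_1$ are independent of $R$, $n$ and $P$. For large $M$, choose a power of two $n$ with
$$R^{4J^3n}\le M<R^{8J^3n},\tag{B.2}$$
and take the field of Lemma 4. Fix $k$ with $|\lambda_k|=1$. Put $\Lambda_k=\Lambda+q^{-1}(1,\dots,1)$, and put $\Lambda_j=\Lambda$ for $j\ne k$.

*Step 1: choice of scale.* We find $0<\tau\le M/R$ and vectors $y^{(j)}\in\Lambda_j$, for $2\le j\le J$, such that
$$|y_1^{(j)}-\lambda_j\tau^j|\le R^{-J},\qquad|y_i^{(j)}|\le R^{-J}\quad(i\ge2).\tag{B.3}$$
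Let $Y_j$ be the set of first coordinates of the vectors in $\Lambda_j$ that satisfy the second condition. Put $G=R^{(J+1)n}$. If $R\ge128D$, Lemma 5 shows that $Y_j$ meets every closed interval of length $G$.

Choose $\tau_0=G^{2m}$, with $1\le m\le J^2$, so that any two of the following numbers differ by a factor of at least $G^2$: the number $1$, and the nonzero numbers $s_j=|\lambda_j|\tau_0^j$. This is possible because each of the at most $J(J-1)/2$ pairs excludes at most two values of $m$. Call $j$ *large* if $s_j\ge G^2$. The index $k$ is large, and every index that is not large has $s_j\le G^{-2}$.

Write $\tau=\tau_0e^{x}$. For $|x|\le1/J$, the derivative of $\lambda_j\tau^j$ with respect to $x$ has modulus between $s_j/3$ and $3Js_j$. Start at $x=0$, and treat the large indices in increasing order of $s_j$. For each one, change $x$ by at most $3G/s_j$ so that $\lambda_j\tau^j\in Y_j$.

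The changes total at most $6/G\le1/J$. Those made after treating $j$ total at most $6/(Gs_j)$, so they move $\lambda_j\tau^j$ by at most $18J/G\le R^{-J}$. For the remaining indices, $|\lambda_j\tau^j|\le3G^{-2}$, and we take $y^{(j)}=0$. This proves (B.3). Moreover $R\tau\le2RG^{2J^2}\le M$.

*Step 2: construction of the measures.* Put $u(x)=\mathbf e(x^k/q)$ on $\mathbb Z/q$. It is not a character, because $u(p)=1\ne u(1)^p$.

Since $p$ splits completely, $\mathcal O/q\mathcal O\cong(\mathbb Z/q)^n$ as rings, and the trace modulo $q$ is the sum of the coordinates. Lemma 3 therefore gives functions $U_1,U_2$ on $\Lambda$, periodic under $q\Lambda$, with
$$1_{q\Lambda}(v)=U_1(v)+\mathbf e\Big(q^{-1}\sum_iv_i^k\Big)U_2(v).$$
Their frequencies lie in a set $S\subset q^{-1}\Lambda^*/\Lambda^*$ with $|S|/q^n\le qe^{-4\delta n}$.

Traces of algebraic integers are integers. Hence, for $v\in\Lambda$,
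$$\mathbf e\Big(q^{-1}\sum_iv_i^k\Big)=\mathbf e\Big(\sum_{j=2}^J\sum_iy_i^{(j)}v_i^j\Big)=\mathbf e(P(\tau v_1))\prod_i\mathbf e(P_i(v_i/R)).$$
By (B.3), the $P_i$ are real polynomials of degree at most $J$, without constant term, whose coefficients have modulus at most one.

Let $V$ be the Voronoi cell of $q^{-1}\Lambda^*$, and put
$$Z(v)=|V|^{-1}\int_V\mathbf e(v\cdot\zeta)\,d\zeta .$$
Then $|Z|\le1$, $Z(0)=1$, and $Z$ vanishes on $q\Lambda\setminus\{0\}$. Let $w(t)=\exp(-t^2/(1-t^2))$ for $|t|<1$, and $w(t)=0$ otherwise. Define on $\Lambda$
$$f_1(v)=U_1(v)Z(v)\prod_iw(v_i/R),\qquad f_2(v)=U_2(v)Z(v)\prod_iw(v_i/R)\,\mathbf e(P_i(v_i/R)).$$
Then $f_1(v)+\mathbf e(P(\tau v_1))f_2(v)=1_{\{0\}}(v)$.

Choose $\zeta_0$ uniformly at random in the torus $\mathbb X=\mathbb R^n/\Lambda^*$, and set
$$\nu_a=\sum_{v\in\Lambda}f_a(v)\,\mathbf e(-v\cdot\zeta_0)\,\delta_{\tau v_1}.$$
These measures satisfy (4.2) and are supported in $[-M,M]$. By (B.1), each half-open unit cube contains at most one point of $\Lambda$. Their total variations are therefore at most $(2RC)^n\le M$.

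*Step 3: concentration of the spectrum.* Fix $a\in\{1,2\}$ and $0\le j<r$. Put
$$f(v)=(v_1/R)^jf_a(v),\qquad \hat f(\zeta)=\sum_{v\in\Lambda}f(v)\,\mathbf e(-v\cdot\zeta).$$
Then
$$\int t^je^{-i\xi t}d\nu_a(t)=(R\tau)^j\,\hat f\big(\zeta_0+(\xi\tau/2\pi,0,\dots,0)\big).\tag{B.4}$$
For each $\xi$, the argument of $\hat f$ is uniform on $\mathbb X$.

We have $f(v)=U_a(v)Z(v)\prod_iw_i(v_i/R)$. Each $w_i$ is $w$ multiplied by an entire function that is uniformly bounded on $|t|\le2$. The usual derivative bounds for $w$ give $\|w_i^{(m)}\|_\infty\le C^{m+1}(m!)^2$. Integrating by parts and optimizing in $m$ yields
$$|\hat w_i(y)|\le Ce^{-2c_1|y|^{1/2}} .$$
Consequently, outside the set
$$Y=\Big\{\zeta\in\mathbb R^n:\sum_i|\zeta_i|^{1/2}\le R^{-1/4}n\Big\},$$
the Euclidean Fourier transform of $\prod_iw_i(v_i/R)$ has $L_1$ mass at most $C^ne^{-c_1R^{1/4}n}$.

Give $\mathbb X$ its Haar probability measure. The measure with density $\hat f$ is the convolution of three measures on $\mathbb X$, one for each factor of $f$:

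- a measure on $S$ of total variation at most $(qC)^n$;
- the image of the uniform probability measure on $V$;
- the image of the Euclidean Fourier transform just estimated.

Let $\Omega\subset\mathbb X$ be the image of $S+V+Y$. By (B.2), if $R$ is large enough,
$$\int_{\mathbb X\setminus\Omega}|\hat f|\le C^ne^{-c_1R^{1/4}n}\le M^{-2r-1}.\tag{B.5}$$

*Step 4: the size of $\Omega$.* By (B.1) and the inequality of arithmetic and geometric means, nonzero vectors of $q^{-1}\Lambda^*$ have length at least $\sqrt n/(qD)$. So $V$ contains the ball of half that radius. With $h_0=\delta/(2qD)$, it follows that $[-h_0,h_0]^n\subset\delta V$. Since $V$ is convex,
$$V+[-h_0,h_0]^n\subset(1+\delta)V .$$

Round the coordinates of each point of $Y$ toward zero, to a point $h_0\mathbf m$ with $\mathbf m\in\mathbb Z^n$. Then $\sum_i|m_i|^{1/2}\le h_0^{-1/2}R^{-1/4}n$. For large $R$, the number of such $\mathbf m$ is at most
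$$\exp\big(h_0^{-1/2}R^{-1/8}n\big)\Big(\sum_{m\in\mathbb Z}e^{-R^{1/8}|m|^{1/2}}\Big)^n\le e^{\delta n}.$$
Thus $V+Y$ is covered by at most $e^{\delta n}$ translates of $(1+\delta)V$. The volume of $V$ is $q^{-n}$ times the covolume of $\Lambda^*$. The Haar measure of $\Omega$ is therefore at most
$$|S|\,q^{-n}e^{\delta n}(1+\delta)^n\le qe^{-2\delta n}.$$

By (B.5) and Markov's inequality, $|\hat f|>M^{-2r}$ on a set of measure at most $qe^{-2\delta n}+M^{-1}$. Now use (B.4), the bound $R\tau\le M$, and a union bound over $a$ and $j$. For large $M$, a given $\xi$ violates (4.3) with probability at most
$$2r\big(qe^{-2\delta n}+M^{-1}\big)\le e^{-\delta n}\le M^{-c_0},\qquad c_0=\frac{\delta}{8J^3\log R}.$$
Some choice of $\zeta_0$ therefore has at most $M^{-c_0}|X|$ violations in $X$. ∎

## Appendix C: Proof of Theorem 6

Translate so that $x_0=0$. Write $\ell=\ell_k$, $L=L_k$, $l=l(k)$ and $\Theta=\Theta_k$. Choose an integer $r$ with $\gamma r\ge A'+2$, and let $c_0$ be given by Theorem 5. Put
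$$\eta=\frac{\gamma c_0}3,\qquad M=\ell^\gamma,\qquad P(t)=\sum_{j=2}^J\frac{\Theta^{(j)}(0)}{2\pi\,j!\,\ell^j}\,t^j .$$
Then $\eta<1/60$, $M^J\le\ell^{1/10}$, and the largest coefficient of $P$ has modulus one.

Call indices $k'$ and $l'$ *near* if $|k'-k|\le L\ell^\eta$ and $|l'-l|\le L\ell^\eta$, respectively. Assign to them the frequencies
$$\frac{\alpha_{k'}'(0)-\alpha_k'(0)}\ell\qquad\text{and}\qquad\frac{\beta_{l'}'(0)-\beta_l'(0)}\ell .$$
Let $X$ be the set of these frequencies, so that $|X|\le6L\ell^\eta$. Take $\nu_1,\nu_2$ from Theorem 5, and define
$$g_1(x)=\int g(x-t/\ell)\,d\nu_1(t),\qquad g_2(x)=\int g(x-t/\ell)\,\mathbf e(P(t))\,d\nu_2(t).$$
By (4.2), $g=g_1+g_2$. Both functions have type $(M,L)$ and are supported in $|x|\le2M/\ell$.

Expand $\Pi(e^{i\alpha_k}g_1)$ in $\Phi$, and expand $\Pi(e^{i\alpha_k}g_2)$ in $\Psi$. Let $F$ be the sum of the terms with near indices whose frequencies violate (4.3). By (2.2), each frequency belongs to at most one index in each basis. Thus
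$$\|\theta\|_0\le12L\ell^\eta M^{-c_0}\le L\ell^{-\eta}.$$
Each coefficient is at most $CM\|g\|_1\le CM/L$ in modulus, so $\|\theta\|_1\le M$ for large $k$. The degree is at most $Ck$. It remains to bound the discarded coefficients.

*Indices that are not near.* We have $|\Theta^{(j)}|\le C_jk\le C_j\ell^J$ everywhere for $j\ge1$, and $|\Theta'(0)|\le K$. Taylor's formula and the definition of $\ell$ give
$$|\Theta^{(j)}(x)|\le C_jM^J\ell^j\qquad(j\ge1,\ |x|\le2M/\ell).\tag{C.1}$$
Hence $e^{-i\Theta}g_2$ has type $(M,L)$. Apply Lemma 1 to $e^{i\alpha_k}g_1$ and to $e^{i\alpha_k}g_2=e^{i\beta_l}(e^{-i\Theta}g_2)$. The moduli of the coefficients with indices that are not near have sum $O(\ell^{-B})$ for every $B$.

*Near indices.* Let $l'$ be near, with frequency $\xi$ satisfying (4.3). Then
$$\langle e^{i\alpha_k}g_2,\psi_{l'}\rangle=\int g(x)\int G_x(t)\,e^{-i\xi t}\,d\nu_2(t)\,\frac{dx}{2\pi},\tag{C.2}$$
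where
$$\begin{aligned}
G_x(t)&=\overline{\kappa_{b_{l'}}(e^{i(x+t/\ell)})}\;e^{iD_1(t)+iD_2(t)},\\
D_1(t)&=\xi t-(\beta_{l'}-\beta_l)(x+t/\ell),\\
D_2(t)&=2\pi P(t)-\Theta(x+t/\ell).
\end{aligned}$$
We estimate the derivatives for $|x|\le3/L$ and $|t|\le M$.

Since $|l'-l|\le\ell^{8/5}$ and $M\le\ell^{1/20}$, (2.2) and the choice of $\xi$ give
$$|D_1'|\le C\ell^{8/5}M\ell^{-2}\le C\ell^{-1/3},\qquad|D_1^{(j)}|\le C_j\ell^{8/5-j}\quad(j\ge2).$$

For $1\le j\le J$, the $j$th derivative of $2\pi P(t)-\Theta(t/\ell)$ is $O(M^J/\ell)$ by Taylor's formula. By (C.1), the $j$th derivative of $\Theta(t/\ell)-\Theta(x+t/\ell)$ is $O(M^J\ell/L)$. Therefore
$$|D_2^{(j)}|\le C\ell^{-2/5}\quad(1\le j\le J),\qquad |D_2^{(j)}|\le C_j\ell^{J-j}\quad(j>J).$$

Each of these bounds is $O(\ell^{-j/(3J)})$. The $j$th derivative of the first factor of $G_x$ is $O(\ell^{-j})$. It follows that
$$|G_x^{(j)}(t)|\le C_j\ell^{-j/(3J)}\le C_jM^{-3j}\qquad(j\ge0).$$
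On $[-M,M]$, the function $G_x$ is thus a polynomial of degree less than $r$ with bounded coefficients, plus a remainder $O(M^{-2r})$. By (4.3) and the bound on the total variation of $\nu_2$, the coefficient (C.2) is $O(M^{-r})$.

For a discarded near index of $\Phi$, the same calculation applies with $\nu_1$, with $\alpha_{k'}-\alpha_k$ in $D_1$, and with $D_2=0$. The moduli of all discarded near coefficients therefore sum to
$$O(\ell^{8/5}M^{-r})=O(\ell^{-A'-2/5}).$$
For large $k$, the total error is at most $\ell^{-A'}$. ∎
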